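# Computational Limits of Noisy Tensor Completion in Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many tensor completion methods start from the rescaled array of observed entries. For a $k$th order $d\times\cdots\times d$ tensor, Xia, Yuan and Zhang bounded the spectral norm error of this estimate by two terms, of orders $\sqrt{d^{k+1}/n}$ and $d^k/n$. We determine how far their bound can be improved. With unlimited computation, the second term can be removed. In polynomial time it cannot be reduced by any power of $d$, unless noisy $k$-XOR can be solved from polynomially fewer than $d^{k/2}$ equations. When the noise level is at least the entrywise bound, this is already true for rank-one tensors. Spectral norm accuracy cannot be checked on a small held-out sample, so the usual reductions do not apply. We show instead that hardness of exact recovery amplifies: below the threshold, no efficient estimate correlates with the truth polynomially better than random signs do.

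## 1 Introduction

Let $\mathbf T\in\mathbb R^{d\times\cdots\times d}$ be a tensor of fixed order $k\ge3$ whose $N=d^k$ entries are at most $M$ in absolute value. We observe $n\le N$ independent pairs $(\omega_i,Y_i)$ with
$$Y_i=T(\omega_i)+\xi_i,\tag{1}$$
where $\omega_i$ is uniform on $[d]^k$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ is independent of it. Xia, Yuan and Zhang (2021) estimate a low rank $\mathbf T$ by approximately projecting
$$\widehat{\mathbf T}^{\rm init}=\frac Nn\sum_{i=1}^nY_i\,\mathbf e_{\omega_i}$$
onto the low rank tensors. Their analysis rests on their Theorem 1, which needs no rank assumption. It states that for every $\alpha\ge1$, with probability at least $1-d^{-\alpha}$,
$$\|\widehat{\mathbf T}^{\rm init}-\mathbf T\|\le C\alpha\,(M\vee\sigma)\max\left\{\sqrt{\frac{dN}{n}},\ \frac Nn\right\}\log^{k+2}d,\tag{2}$$
where $\|\cdot\|$ is the tensor spectral norm and $C$ depends on $k$ only.

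For matrices, the second term matters only when $n\le d$, where consistent estimation is impossible. For $k\ge3$ it dominates up to $n=d^{k-1}$. Xia, Yuan and Zhang note that the first term is essentially optimal, and they trace their sample size requirement $n\gg\sqrt N$ to the second. That term is the size of a single rescaled observation. It thus looks like a defect of $\widehat{\mathbf T}^{\rm init}$ which trimming, smoothing or a rank constraint might repair. We ask whether any efficient repair exists.

Earlier computational lower bounds do not answer this question. Barak and Moitra (2016) and Foster and Risteski (2019) relate the $\sqrt N$ barrier to random constraint satisfaction problems, but under entrywise losses, which can be evaluated from data. Spectral norm accuracy is much weaker. A rank-one tensor of signs stays close to itself in this norm after adding independent noise almost $d^{(k-1)/2}$ times larger than its entries. The correlation of such an estimate with the truth becomes visible only on about $d^{k-1}$ fresh observations.

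Tang, Han and Zhang (2026) met the same obstacle for cumulant tensors. They gave low-degree evidence that detection can be harder than spectral norm estimation, and left as a conjecture that the error $d^{k/2}/n$ of the sample cumulant is computationally optimal. On the positive side, Zhou and Zhu (2026) attain the minimax spectral risk in polynomial time for nonnegative rank-one means, which are determined by their marginals.

We settle the question for tensor completion, up to subpolynomial factors. The minimax spectral risk is of order
$$\min\left\{M\sqrt N,\ (M\vee\sigma)\sqrt{\frac{dN}{n}}\right\}.\tag{3}$$
Our main result is that the best risk attainable in polynomial time is instead
$$\min\left\{M\sqrt N,\ (M\vee\sigma)\max\left\{\sqrt{\frac{dN}{n}},\ \frac Nn\right\}\right\}.\tag{4}$$
So the better of $\widehat{\mathbf T}^{\rm init}$ and zero is optimal among efficient estimates. Both terms in (2), and the factor $M\vee\sigma$, are necessary. At $n=\sqrt N$ and $M=\sigma$, the rates (3) and (4) differ by a factor $d^{(k-2)/4}$.

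The lower bound applies to all polynomial-time estimates. Its only assumption is the hardness of exact recovery in noisy $k$-XOR at constant noise. We also show that no efficient replacement for $\widehat{\mathbf T}^{\rm init}$ polynomially lowers the signal strength needed by rank-one projection, even if that NP-hard projection (Hillar and Lim, 2013) is carried out for free.

The main tool is Yao's XOR lemma, in the form due to Levin (1987); see also Goldreich, Nisan and Wigderson (2011). Applebaum and Raykov (2016) used it to amplify the unpredictability of local functions. In related work, Aggarwal, Gupta and Li (2026) amplify the fraction of hard instances of sparse parity problems, and Nagda and Raghavendra (2025) derive the optimal testing advantage for planted clique from the usual conjecture. The quantity amplified here is the correlation with the entire hidden tensor. It must be brought down to the level of random guessing without changing the order $k$ or the threshold exponent $k/2$.

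Section 2 states the hypothesis and outlines the reduction. Section 3 gives two correlation bounds, from which Section 4 derives the limits of estimation. The proofs are in Section 5, with three lemmas deferred to the Appendix.

## 2 Methodology

### 2.1 Background and notation

The spectral norm is $\|\mathbf A\|=\max\langle\mathbf A,u_1\otimes\cdots\otimes u_k\rangle$, the maximum being over unit vectors. We write $\|\cdot\|_{\ell_p}$ for vectorized norms, $\circ$ for the entrywise product, and ${\rm clip}$ for entrywise truncation to $[-1,1]$. Let
$$\Theta(M)=\{\mathbf T:\|\mathbf T\|_{\ell_\infty}\le M\},\qquad \mathcal X=\{x_1\otimes\cdots\otimes x_k:\ x_j\in\{\pm1\}^d\}.$$
The set $\mathcal X$ is a group under $\circ$, and each $\mathbf X\in\mathcal X$ has $\|\mathbf X\|=\|\mathbf X\|_{\ell_2}=\sqrt N$.

Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one. Constants $c,C$ do not depend on $d,n,M,\sigma$. An algorithm is *efficient* if it runs in randomized time polynomial in $d$. It may be non-uniform, so that it knows the parameter sequences; our reductions are uniform when these are efficiently computable. Real numbers are read to polynomially many bits, and we ignore the resulting exponentially small simulation errors.

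### 2.2 The hardness hypothesis

An *equation of bias $\beta$* for $\mathbf X\in\mathcal X$ consists of a uniform position $\omega\in[d]^k$ and a label $y=X(\omega)e$, where $e$ is an independent sign with mean $\beta$. Different equations are independent given $\mathbf X$. Unless stated otherwise, $\mathbf X$ is uniform on $\mathcal X$.

**Hypothesis H.** For all fixed $\epsilon>0$ and $\delta\in(0,1)$, no efficient algorithm recovers $\mathbf X$ from $\sqrt N d^{-\epsilon}$ equations of bias $\delta$ with probability tending to one along an infinite sequence of $d$.

This follows from the search version of the standard noisy $k$-XOR conjecture; see Applebaum, Barak and Wigderson (2010), Feldman, Perkins and Vempala (2018), and Bresler and Harbuzova (2026). To see this, split $kd$ variables into $k$ blocks and keep the constant fraction of equations with one variable in each block. Knowing $\mathbf X$ leaves at most $2^k$ assignments to be tested.

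The signs of observations (1) of $\mathbf T=\mathbf X$ are equations whose bias ranges over $(0,1)$ as $\sigma$ varies. If H failed, such tensors could therefore be completed exactly, at some constant noise level, from polynomially fewer than $\sqrt N$ entries. Thus H asks no more than that the sample size requirement of Xia, Yuan and Zhang be necessary for these tensors.

### 2.3 Reduction via products of samples

Fix the positions of $m$ equations and multiply the labels of $t$ independent instances of bias $\delta$. The result is an instance on the same positions, with a uniform hidden tensor and bias $\delta^t$. The XOR lemma therefore turns any inverse-polynomial prediction advantage at bias $\delta^t$ into a nearly perfect prediction at bias $\delta$, with $t=O(\log d)$.

An estimate that beats random signs has such an advantage on $X(\omega)X(\omega')$ for far more than $N$ pairs. We use these pairs to recover $\mathbf X$ in three steps.

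1. By simulation on the observed positions, find the pairs whose product can be accurately predicted from the labels.
2. Draw further equations. Using positions alone, write every $x_j(a)x_j(a')$ as a product of boundedly many predictable pairs and newly sampled entries.
3. Evaluate these products and remove the remaining errors by majority vote.

## 3 Preliminary Bounds

In this section, fix $0<\gamma\le1/4$. The data are $m$ equations of bias $\beta$, where
$$m\le\sqrt N d^{-\gamma},\qquad 0\le\beta\le d^{-\gamma}.\tag{5}$$

### 3.1 Bounding the correlation of a bounded tensor

**Theorem 1.** Assume H and (5). Every efficiently computed tensor $\mathbf F$ with entries in $[-1,1]$ satisfies, with high probability,
$$|\langle\mathbf F,\mathbf X\rangle|\le\sqrt N d^{\gamma}.$$

Since $\gamma$ may be decreased freely, the fraction of signs that can be predicted efficiently is at most $1/2+N^{-1/2+\epsilon}$ for every $\epsilon>0$. The exponent is sharp, because independent fair signs already fluctuate on the scale $N^{-1/2}$.

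Theorem 1 also limits reductions between models. Under H and (5), no efficient map produces $\lambda\mathbf X$ plus a standard Gaussian tensor, with the same $\mathbf X$ and $\lambda\ge N^{-1/2}d^{2\gamma}$, since taking signs would violate the bound. This is consistent with the reductions to tensor PCA of Bresler and Harbuzova (2026), which start from more than $d^{k/2}$ equations.

### 3.2 Bounding the correlation by the spectral norm

Every tensor $\mathbf A$ satisfies $|\langle\mathbf A,\mathbf X\rangle|\le\sqrt N\|\mathbf A\|$. An efficiently computed tensor cannot come close to equality.

**Theorem 2.** Assume H and (5). Every efficiently computed tensor $\mathbf A$ satisfies, with high probability,
$$|\langle\mathbf A,\mathbf X\rangle|\le d^{-\gamma/8}\sqrt N\,\|\mathbf A\|.$$

## 4 Performance Limits

We return to model (1). The parameters $M>0$, $\sigma\ge0$ and $1\le n\le N$ may depend on $d$.

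### 4.1 Minimax rate

The benchmark without computational constraints comes from the median-of-means method for general norms of Lugosi and Mendelson (2019).

**Theorem 3.** Up to constants depending on $k$, the minimax risk $\inf_{\widehat{\mathbf T}}\sup_{\mathbf T\in\Theta(M)}\mathbb E\|\widehat{\mathbf T}-\mathbf T\|$ equals (3). The lower bound holds already over the rank-one tensors in $\Theta(M)$.

### 4.2 Optimality in polynomial time

**Theorem 4.** Assume H and let $n\le d^{k-1}$. For every efficient estimate $\widehat{\mathbf T}$ and every fixed $\epsilon>0$,
$$\sup_{\mathbf T\in\Theta(M)}\mathbb P_{\mathbf T}\left\{\|\widehat{\mathbf T}-\mathbf T\|\ge d^{-\epsilon}\min\left\{M\sqrt N,\ (M\vee\sigma)\frac Nn\right\}\right\}\to1.$$
If $\sigma\ge M$, the supremum may be restricted to multiples of tensors in $\mathcal X$, which have rank one and the smallest possible spikiness.

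For $\sigma<M$ our hard tensors are not of low rank. They are rank-one tensors plus a remainder of negligible spectral norm.

When $n\ge d^{k-1}$, the rates (3) and (4) coincide. Theorems 3 and 4, with the tail bound (2) integrated over $\alpha$, therefore cover all $n\le N$.

**Corollary 1.** Assume H. For every fixed $\epsilon>0$, every efficient estimate has worst-case expected spectral error over $\Theta(M)$ at least $d^{-\epsilon}$ times (4), for all large $d$. One of $\widehat{\mathbf T}^{\rm init}$ and $\mathbf 0$ attains (4) up to a factor $C\log^{k+2}d$.

For $k=3$ and $M=\sigma=1$, the rates are as follows.

| Sample size | All estimates | Efficient estimates |
|---|---|---|
| $n\le d$ | $d^{3/2}$ | $d^{3/2}$ |
| $d\le n\le d^{3/2}$ | $d^2/\sqrt n$ | $d^{3/2}$ |
| $d^{3/2}\le n\le d^2$ | $d^2/\sqrt n$ | $d^3/n$ |
| $d^2\le n\le d^3$ | $d^2/\sqrt n$ | $d^2/\sqrt n$ |

### 4.3 Random rank-one model

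For a random rank-one signal, more can be said.

**Theorem 5.** Assume H and fix $0<\gamma\le1/4$. Let $\mathbf T=\tau\mathbf X$, with $\mathbf X$ uniform on $\mathcal X$ and
$$0<\tau\le\sigma d^{-\gamma}\min\{1,\sqrt N/n\}.$$
For every efficient estimate $\widehat{\mathbf T}$, the following hold with high probability.

(a) $\|\widehat{\mathbf T}-\mathbf T\|\ge(1-2d^{-\gamma/32})\|\mathbf T\|$.

(b) $\|\widehat{\mathbf T}-\mathbf T\|_{\ell_p}\ge(1-d^{\gamma}N^{-1/2})\|\mathbf T\|_{\ell_p}$ for all $p\ge1$.

(c) Every best rank-one approximation $\Pi(\widehat{\mathbf T})$ of $\widehat{\mathbf T}$ in $\ell_2$ satisfies $\|\Pi(\widehat{\mathbf T})-\mathbf T\|_{\ell_2}\ge\|\mathbf T\|_{\ell_2}/(2k)$.

For $\sqrt N\le n\le d^{k-1}$, the condition on $\tau$ reads $\|\mathbf T\|\le d^{-\gamma}\sigma N/n$. This threshold is sharp for (a) and (c). Suppose that $\tau\le\sigma$ and $\|\mathbf T\|\ge d^{\gamma}\sigma N/n$. Then (2) gives $\|\widehat{\mathbf T}^{\rm init}-\mathbf T\|=o_p(\|\mathbf T\|)$. Moreover, $\mathbf D=\Pi(\widehat{\mathbf T}^{\rm init})-\mathbf T$ is a combination of at most $2^k$ orthonormal rank-one tensors, so
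$$\|\mathbf D\|_{\ell_2}^2\le2\langle\widehat{\mathbf T}^{\rm init}-\mathbf T,\mathbf D\rangle\le2^{1+k/2}\|\widehat{\mathbf T}^{\rm init}-\mathbf T\|\,\|\mathbf D\|_{\ell_2}.$$

Thus, in this range, the signal strength $\sigma N/n$ is required by every method that projects an efficiently computed tensor. The same requirement appears in Theorem 4 of Xia, Yuan and Zhang. By contrast, projecting the inefficient estimate of our Theorem 3 requires only $\|\mathbf T\|\gg\sigma\sqrt{dN/n}$.

## 5 Proofs

### 5.1 Proof of Theorem 1

We use two lemmas. The first is a constructive form of Levin's XOR lemma. For a law $\mu$ of $(y,b)\in\{\pm1\}^m\times\{\pm1\}$, let $\mu^{*t}$ be the law of the coordinatewise product of $t$ independent copies.

**Lemma 1.** Let $f:\{\pm1\}^m\to[-1,1]$ be a randomized function, let $t\ge1$ and $\eta,\zeta\in(0,1/2)$, and put $\rho=1-\eta$. There is a procedure, using draws from $\mu$ and calls to $f$, which returns either nothing or a randomized rule $g:\{\pm1\}^m\to\{\pm1\}$. With probability at least $1-\zeta$, both of the following hold.

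(i) Any returned rule satisfies $\mathbb P_\mu\{g(y)\ne b\}\le2\eta$.

(ii) If $\mathbb E_{\mu^{*t}}[bf(y)]\ge2\rho^t$, a rule is returned.

The procedure and the rule take a number of steps polynomial in $m,t,\rho^{-t},1/\eta$ and $\log(1/\zeta)$.

The second lemma concerns positions only. Put
$$\epsilon=\gamma/20,\qquad L=36/\epsilon^2,\qquad m_0=\sqrt Nd^{-\epsilon}.$$
A *batch* is a list of ${\rm Poisson}(m_0)$ independent uniform positions.

**Lemma 2.** Let $\mathcal P$ be a symmetric set of at least $Nd^\gamma$ ordered pairs of positions, and draw $k+2$ independent batches. Call $X(\omega)X(\omega')$ *basic* if $(\omega,\omega')\in\mathcal P$, and call $X(\omega)$ *basic* if $\omega$ is in a batch. With high probability, uniformly in $\mathcal P$, an efficient algorithm writes every $x_j(a)x_j(a')$ as a product of at most $L$ basic quantities. These identities hold for all $\mathbf X=x_1\otimes\cdots\otimes x_k\in\mathcal X$.

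Suppose that Theorem 1 fails. Then for some constant $\pi>0$ and infinitely many $d$,
$$\mathbb P\{|\langle\mathbf F,\mathbf X\rangle|>\sqrt Nd^\gamma\}\ge\pi.\tag{6}$$
We work along these $d$. Set
$$\eta=\frac1{16kL},\qquad t=\lceil\eta^{-1}\log(2N)\rceil,\qquad\delta=\exp\left(-\frac{\gamma\eta}{2k}\right).$$
Then $\delta$ is a constant in $(0,1)$, $2\rho^t\le1/N$ and $\rho^{-t}=O(N^2)$. For large $d$ we also have $\delta^t\ge d^{-\gamma}\ge\beta$. By first flipping labels independently, we may regard $\mathbf F$ as taking equations of bias $\delta^t$. We shall recover $\mathbf X$ from equations of bias $\delta$.

**Finding predictable pairs.** Let $\Omega=(\omega_1,\ldots,\omega_m)$ be the positions. With labels of bias $\delta^t$, define
$$C_\Omega(\omega,\omega')=\mathbb E[F(\omega)F(\omega')X(\omega)X(\omega')\mid\Omega].$$
With probability at least $\pi/2$ over $\Omega$, the event in (6) has conditional probability at least $\pi/2$. For such $\Omega$,
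$$\sum_{\omega,\omega'}C_\Omega(\omega,\omega')=\mathbb E[\langle\mathbf F,\mathbf X\rangle^2\mid\Omega]\ge\frac\pi2Nd^{2\gamma}.$$
Each term is at most one, and the terms below $1/N$ sum to at most $N$. Hence, for large $d$, at least $Nd^\gamma$ ordered pairs have $C_\Omega(\omega,\omega')\ge1/N$.

For each unordered pair, let $\mu$ be the law of
$$y=(X(\omega_i)e_i)_{i\le m},\qquad b=X(\omega)X(\omega'),$$
where $\mathbf X$ is uniform and the $e_i$ are independent signs of mean $\delta$. Given $\Omega$, we can sample from $\mu$ ourselves. Because $\mathcal X$ is a group, $\mu^{*t}$ is the same law with $\delta^t$ in place of $\delta$. For $f=F(\omega)F(\omega')$ we therefore have
$$\mathbb E_{\mu^{*t}}[bf(y)]=C_\Omega(\omega,\omega').$$

Apply Lemma 1 to every pair with $\zeta=N^{-3}$. Let $\mathcal P$ consist of the pairs, in both orders, for which a rule is returned. With probability at least $\pi/2-o(1)$, we have $|\mathcal P|\ge Nd^\gamma$ and every returned rule has error at most $2\eta$.

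**Approximate recovery.** Draw $k+2$ batches of new equations and apply Lemma 2 to their positions. So far no observed label has been used. Condition on all positions and on the coins used up to this point, and suppose that the constructions succeeded. The tensor $\mathbf X$ is still uniform, and the noise signs still have their original law.

Now apply the rules to the first $m$ labels, and estimate each newly sampled entry by its label. A label is wrong with probability $(1-\delta)/2\le\eta$, so each basic quantity is estimated with error probability at most $2\eta$. These errors may be dependent. By a union bound, the resulting estimate $\check x_j(a)$ of $x_j(1)x_j(a)$ is wrong with probability at most $2L\eta=1/(8k)$.

By Markov's inequality, with conditional probability at least $1/2$, every mode has at most $d/4$ errors. Thus, with overall probability at least $\pi/4-o(1)$,
$$|\langle\check x_j,x_j\rangle|\ge d/2\quad\text{for all }j.\tag{7}$$

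**Exact recovery.** Take another batch of equations and set
$$\hat x_j(a)={\rm sgn}\sum_{i:\ \omega_{ij}=a}y_i\prod_{l\ne j}\check x_l(\omega_{il}),$$
where $\omega_{ij}$ is the $j$th coordinate of $\omega_i$ and ties are broken arbitrarily. Given $\mathbf X$ and the $\check x_l$, the summands are independent signs with mean $x_j(a)s_j$, where
$$s_j=\delta\prod_{l\ne j}\frac{\langle\check x_l,x_l\rangle}{d}.$$
Under (7), $|s_j|\ge\delta2^{1-k}$. With high probability, every sum has at least $m_0/(2d)\ge d^{1/4}$ terms. Hoeffding's inequality then gives $\hat x_j=\pm x_j$ for all $j$. So $\mathbf X$ is one of $\pm\hat x_1\otimes\cdots\otimes\hat x_k$ with probability at least $\pi/5$.

To obtain the same success probability for each fixed $\mathbf X$, multiply the labels by the entries of a known uniform element of $\mathcal X$, and undo this at the end. Repeat the whole procedure independently $\lceil\log d\rceil$ times on new equations. With high probability, $\mathbf X$ is among the $O(\log d)$ candidates.

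Return the candidate that satisfies the most equations in one last batch. Distinct elements of $\mathcal X$ differ on at least a fraction $1/d$ of their entries. With high probability, each wrong candidate therefore differs from $\mathbf X$ on at least $d^{1/4}$ of these equations, and it loses by Hoeffding's inequality.

With high probability we have used $O((m+m_0)\log d)\le\sqrt Nd^{-\epsilon/2}$ equations of constant bias $\delta$. This contradicts H. ∎

### 5.2 Proof of Theorem 2

Let $\nu(\mathbf A)$ be the largest Euclidean norm of a mode-1 fiber of $\mathbf A$. It is efficiently computable and is at most $\|\mathbf A\|$. Put $\mathbf B=\mathbf A/\nu(\mathbf A)$, with $\mathbf B=\mathbf 0$ if $\mathbf A=\mathbf 0$. Then
$$\|\mathbf B\|_{\ell_\infty}\le1,\qquad\|\mathbf B\|_{\ell_1}\le Nd^{-1/2}.\tag{8}$$
If the theorem fails, then for some $\pi>0$ and infinitely many $d$,
$$\mathbb P\{|\langle\mathbf B,\mathbf X\rangle|>d^{-\gamma/8}\sqrt N\}\ge\pi.\tag{9}$$

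**Symmetrization.** Before running the algorithm, multiply the labels by the entries of a uniform element of $\mathcal X$, and permute each mode uniformly at random. Undo both operations on the output. For every fixed $\mathbf X$, the transformed input has the original law and is independent of the permutations. Hence (9) holds conditionally on $\mathbf X$, and (8) gives $\mathbb E(|B(\omega)|\mid\mathbf X)\le d^{-1/2}$ for every $\omega$.

**Adding independent copies.** Compute $J=\lfloor d^{\gamma/2}\rfloor$ such tensors from disjoint sets of equations. Let $\mathbf G=\sum_{l\le J}\varepsilon_l\mathbf B_l$, where the $\varepsilon_l$ are independent fair signs.

Given $\mathbf X$, the sum $\sum_l|B_l(\omega)|$ has independent terms in $[0,1]$ and mean at most $d^{-3/8}$. By the Chernoff bound, it exceeds $4k$ with probability at most $d^{-3k/2}$. Thus $\|\mathbf G\|_{\ell_\infty}\le4k$ with high probability.

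With high probability, at least $\pi J/2$ copies satisfy the event in (9). The Paley–Zygmund inequality for the signs $\varepsilon_l$ then shows that, with probability at least $3/16-o(1)$,
$$|\langle\mathbf G,\mathbf X\rangle|\ge\frac12\Big(\sum_l\langle\mathbf B_l,\mathbf X\rangle^2\Big)^{1/2}\ge c\,d^{\gamma/8}\sqrt N.$$
The tensor ${\rm clip}(\mathbf G/(4k))$ uses $Jm\le\sqrt Nd^{-\gamma/2}$ equations. It contradicts Theorem 1 with $\gamma/10$ in place of $\gamma$. ∎

### 5.3 Proof of Theorem 3

**Upper bound.** Products of $1/(2k)$-nets of the sphere give a set $\mathcal U$ of at most $e^{Cd}$ unit rank-one tensors such that, for every $\mathbf A$,
$$\|\mathbf A\|\le2\max_{\mathbf U\in\mathcal U}|\langle\mathbf A,\mathbf U\rangle|.\tag{10}$$
The zero estimate has error at most $M\sqrt N$, so we may assume that $n/d$ exceeds a large constant.

For each $\mathbf U\in\mathcal U$, the variables $NY_iU(\omega_i)$ have mean $\langle\mathbf T,\mathbf U\rangle$ and variance at most $N(M^2+\sigma^2)$. Form $\lceil C'd\rceil$ equal groups, and let $\hat\mu_{\mathbf U}$ be the median of the group means. For large $C'$, the inequalities of Chebyshev and Hoeffding give, with probability at least $1-e^{-d}$,
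$$\max_{\mathbf U\in\mathcal U}|\hat\mu_{\mathbf U}-\langle\mathbf T,\mathbf U\rangle|\le C(M\vee\sigma)\sqrt{dN/n}.$$

Let $\widehat{\mathbf T}$ minimize $\max_{\mathbf U}|\hat\mu_{\mathbf U}-\langle\mathbf A,\mathbf U\rangle|$ over $\mathbf A\in\Theta(M)$. On this event, (10) bounds its error by four times the right hand side. The complementary event contributes at most $2M\sqrt Ne^{-d}\le CM$ to the risk, which is within the claimed bound because $n\le N$.

**Lower bound.** Let $\mathbf T=\tau\,u\otimes\mathbf 1_B$, where $u$ is uniform on $\{\pm1\}^d$ and $B\subset[d]^{k-1}$ is a cube. Let $\hat u$ be the contraction of $\widehat{\mathbf T}$ with $\mathbf 1_B/(\tau|B|)$. Then
$$\|\widehat{\mathbf T}-\mathbf T\|\ge\tau\sqrt{|B|/d}\;\|\hat u-u\|_{\ell_1}.$$
Suppose that flipping one coordinate of $u$ changes the law of the data by at most $3/4$ in total variation. Assouad's argument then gives $\mathbb E\|\hat u-u\|_{\ell_1}\ge d/4$, so the risk is at least $\tau\sqrt{d|B|}/4$.

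If $\sigma\ge M$, take $B=[d]^{k-1}$ and $\tau=\min\{M,\sigma\sqrt{d/n}/2\}$. The Kullback–Leibler divergence is $2n\tau^2/(d\sigma^2)\le1/2$, and Pinsker's inequality applies.

If $\sigma<M$, take $\tau=M$ and the largest cube with $|B|\le\min\{d^{k-1},N/n\}$. Its volume is within a factor $2^{k-1}$ of this limit. The changed entries are all unobserved with probability $(1-|B|/N)^n\ge1/4$. Both cases give (3). ∎

### 5.4 Proof of Theorems 4 and 5

The following lemma converts a few equations into many weak observations. Its first part is in the spirit of the rejection kernels of Brennan, Bresler and Huleihel (2018).

**Lemma 3.** Fix $0<\gamma\le1/4$ and let $0<\theta\le d^{-\gamma}\min\{1,\sqrt N/n\}$. Consider model (1) with either

(i) $\mathbf T=\theta\sigma\mathbf X$ and $\sigma>0$; or

(ii) $\mathbf T=M\,\mathbf X\circ\mathbf E$ and $\sigma\ge0$, where $\mathbf E$ is an independent tensor of independent signs with mean $\theta$.

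The $n$ observations can be efficiently simulated from $\lfloor\sqrt Nd^{-\gamma/4}\rfloor$ equations of bias $d^{-\gamma/2}$ for $\mathbf X$. Their joint law with $\mathbf X$ is correct up to $o(1)$ in total variation.

Compose this simulation with an efficient estimate, and apply Theorem 2 with $\gamma/4$. In either model, with high probability,
$$|\langle\widehat{\mathbf T},\mathbf X\rangle|\le h\sqrt N\|\widehat{\mathbf T}\|,\qquad h=d^{-\gamma/32}.\tag{11}$$
For $\tau>0$, write $\Lambda=\tau\sqrt N$ and $\Delta=\|\widehat{\mathbf T}-\tau\mathbf X\|$. By (11),
$$\Lambda-\Delta\le\langle\widehat{\mathbf T},\mathbf X\rangle/\sqrt N\le h(\Lambda+\Delta),$$
and therefore
$$\|\widehat{\mathbf T}-\tau\mathbf X\|\ge(1-2h)\tau\sqrt N.\tag{12}$$

**Proof of Theorem 4.** Fix $0<\gamma<\min\{\epsilon,1/4\}$ and put
$$\psi=\min\{M\sqrt N,(M\vee\sigma)N/n\},\qquad\tau=\frac{d^{-\gamma}\psi}{\sqrt N},\qquad\theta=\frac{\tau}{M\vee\sigma}.$$
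Then $\tau\le M$, and $\theta$ satisfies the condition of Lemma 3. If $\sigma\ge M$, use model (i). Here $\mathbf T=\tau\mathbf X$, and (12) bounds the error below by $(1-o(1))d^{-\gamma}\psi$.

If $\sigma<M$, use model (ii). Given $\mathbf X$, the entries of $\mathbf T-\tau\mathbf X$ are independent, centered and bounded by $2M$. By Hoeffding's inequality and (10), $\|\mathbf T-\tau\mathbf X\|\le CM\sqrt d$ with high probability. Since $n\le d^{k-1}$, we have $d^{-\gamma}\psi\ge Md^{3/4}$. The triangle inequality and (12) give the same lower bound.

In both cases $\mathbf T\in\Theta(M)$, and the supremum over $\Theta(M)$ is at least the average over $\mathbf T$. ∎

**Proof of Theorem 5.** Use model (i) with $\theta=\tau/\sigma$. Part (a) is (12).

For (b), let $\mathbf F={\rm clip}(\widehat{\mathbf T}/\tau)$, so that
$$|\widehat T(\omega)-T(\omega)|\ge\tau\{1-F(\omega)X(\omega)\}.$$
By Lemma 3 and Theorem 1 with $\gamma/4$, we have $\|\widehat{\mathbf T}-\mathbf T\|_{\ell_1}\ge\tau(N-\sqrt Nd^\gamma)$ with high probability. The claim follows because $N^{-1/p}\|\cdot\|_{\ell_p}$ is nondecreasing in $p$ and equals $\tau$ at $\mathbf T$.

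For (c), we may assume $\widehat{\mathbf T}\ne\mathbf 0$. Then $\Pi(\widehat{\mathbf T})=\|\widehat{\mathbf T}\|\mathbf U$, where $\mathbf U=u_1\otimes\cdots\otimes u_k$ has unit factors and $\langle\widehat{\mathbf T},\mathbf U\rangle=\|\widehat{\mathbf T}\|$. Let $v=\langle\mathbf U,\mathbf X\rangle/\sqrt N$. The claim is immediate if $v\le0$.

Otherwise, choose the signs of the factors so that $\langle u_j,x_j\rangle/\sqrt d\ge v$ for all $j$. By (11), and by replacing one factor at a time,
$$(1-h)\|\widehat{\mathbf T}\|\le\langle\widehat{\mathbf T},\mathbf U-\mathbf X/\sqrt N\rangle\le k\sqrt{2(1-v)}\,\|\widehat{\mathbf T}\|.$$
Thus $1-v^2\ge1-v\ge1/(4k^2)$ for large $d$. The distance from $\mathbf T$ to the line spanned by $\mathbf U$ is $\sqrt{1-v^2}\,\|\mathbf T\|_{\ell_2}$, which proves (c). ∎

## Appendix

### A Proof of Lemma 1

Products of sign vectors are coordinatewise, and $\mu^{*0}$ is the point mass at the all-ones vector. Define
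$$f_j(z)=\mathbb E_{\mu^{*j}}[bf(zy)],\qquad\text{so that}\qquad f_{j+1}(z)=\mathbb E_\mu[bf_j(zy)].$$
Let $Z_j$ be the $y$-component of a draw from $\mu^{*(t-j)}$, and put
$$\Phi_j=\mathbb E\big(|f_j(Z_j)|-\rho^j\big)_+.$$
Then $\Phi_0=0$. Under the condition in (ii), $\Phi_t\ge\rho^t$.

Let $h_{j,z}(y)={\rm clip}(\rho^{-j}f_j(zy))$ and $\alpha_j(z)=\mathbb E_\mu[b\,h_{j,z}(y)]$. Separating $f_j$ into its truncation at $\pm\rho^j$ and the excess gives
$$|f_{j+1}(z)|-\rho^{j+1}\le\rho^j\big(|\alpha_j(z)|-\rho\big)+\mathbb E_\mu\big(|f_j(zy)|-\rho^j\big)_+.$$
Take positive parts and average over $z=Z_{j+1}$. Since $Z_{j+1}y$ has the law of $Z_j$,
$$\Phi_{j+1}\le\Phi_j+\mathbb P\{|\alpha_j(Z_{j+1})|>\rho\}.$$
Under the condition in (ii), the last probability is therefore at least $\rho^t/t$ for some $j<t$.

For each $j<t$, draw $\lceil t\rho^{-t}\log(2/\zeta)\rceil$ copies $z$ of $Z_{j+1}$, and list the functions $\pm h_{j,z}$. Under the same condition, with probability at least $1-\zeta/2$, one of them has correlation greater than $1-\eta$ with $b$.

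To evaluate a listed function, replace $f_j(zy)$ by an average of $\lceil\eta^{-2}\rho^{-2t}\rceil$ simulations. This changes its value by at most $\eta$ in mean absolute error. Then output a random sign whose mean is the computed value. For the good function, this rule has correlation at least $1-2\eta$, and hence error at most $\eta$.

Finally, use new draws from $\mu$ to estimate the errors of all listed rules to within $\eta/2$, with failure probability at most $\zeta/2$. Return a rule whose estimated error is at most $3\eta/2$, if there is one. Both claims follow. ∎

### B Proof of Lemma 2

The *cost* of an expression is the number of basic quantities in it. In a batch, the positions occur independent ${\rm Poisson}(q)$ numbers of times, where $q=N^{-1/2}d^{-\epsilon}$.

We first record a covering bound. Suppose that each position covers at most $r$ elements of some ground set, and that element $v$ is covered by $n_v$ positions. Let $K$ be the number of elements covered by a batch. Then
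$$\mathbb EK\ge\frac12\sum_v\min\{1,qn_v\},\qquad{\rm Var}(K)\le r\,\mathbb EK.\tag{13}$$
The first inequality follows from $1-e^{-x}\ge\min\{1,x\}/2$. For the second, deleting all copies of one position decreases $K$ by at most $r$, and these decreases sum to at most $K$. The Efron–Stein inequality gives the claim. In particular, $K\ge\mathbb EK/2$ with high probability whenever $\mathbb EK/r\to\infty$.

**From pairs to entries.** We find a set $D$ of at least $r_0=\sqrt Nd^{\gamma/4}$ positions and a common sign $s$, possibly depending on $\mathbf X$, such that $sX(\omega)$ has cost at most 2 for every $\omega\in D$.

View $\mathcal P$ as a graph. If some $\omega_0$ has at least $r_0$ neighbors, let $D$ be its neighborhood and let $s=X(\omega_0)$.

Otherwise, let $D$ consist of the positions with a neighbor in the first batch, and let $s=1$. Here $q\deg(\omega)\le d^{\gamma/4}$ for every $\omega$, so (13) gives
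$$\mathbb E|D|\ge\tfrac12d^{-\gamma/4}q|\mathcal P|\ge\tfrac12r_0\,d^{\gamma/2-\epsilon}.$$
Applying the variance bound with $r=r_0$ shows that $|D|\ge r_0$ with high probability.

**From entries to clusters.** We next find disjoint sets $A_1,A_2,\ldots\subset[d]$ with
$$\sum_l|A_l|^2\ge c\,d^{1+4\epsilon},\tag{14}$$
such that $x_1(a)x_1(a')$ has cost at most 6 whenever $a$ and $a'$ lie in the same set.

Write positions as $(a,w)$ with $w\in[d]^{k-1}$. Say that $(a',w)$ covers the ordered pair $(a,a')$ if $(a,w)\in D$. If the second batch covers $(a,a')$, then for some $w$,
$$s\,x_1(a)x_1(a')=sX(a,w)\cdot X(a',w)$$
has cost at most 3. Join $a$ and $a'$ by an edge in this case, omitting loops. The product of the signs of two vertices with a common neighbor has cost at most 6, because $s$ cancels.

Let $n_a$ be the number of elements of $D$ with first coordinate $a$. If $qn_a\ge1$ for some $a$, then the pairs $(a,a')$ are covered independently over $a'$, each with probability at least $1/2$. With high probability $a$ has at least $d/3$ neighbors, and this one set satisfies (14).

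Otherwise, apply (13) with $r=d$. The expected number of covered pairs is at least
$$\tfrac12dq|D|\ge\tfrac12d^{1+\gamma/4-\epsilon}=\tfrac12d^{1+4\epsilon}.$$
So the graph has at least $c\,d^{1+4\epsilon}$ edges with high probability. Repeatedly choose a vertex of maximum degree in the remaining graph, let $A_l$ be its set of neighbors, and delete $A_l$. Each round removes at most $|A_l|^2$ edges. Continuing until no edge remains gives (14).

**From clusters to all coordinates.** We now pair equations so that all but two variables cancel, a standard device for XOR problems; see Applebaum (2016).

Fix $j\ne1$ and take a new batch. Discard the positions whose first coordinate is in no $A_l$. Sort the rest into buckets according to $l$ and the coordinates other than the first and the $j$th. For each $l$ there are $d^{k-2}$ buckets, and their sizes are independent Poisson variables with mean $\lambda_l=qd|A_l|$. Within each bucket, form disjoint pairs in order of arrival.

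If $Z\sim{\rm Poisson}(\lambda)$, then $\lfloor Z/2\rfloor$ has mean at least $c\min\{\lambda,\lambda^2\}$. Its variance is at most $\min\{\lambda,\lambda^2\}$, because it is a 1-Lipschitz function of the integer $Z$ and its square is at most $Z(Z-1)$. By (14),
$$S:=\sum_l\lambda_l^2\ge c\,d^{3-k+2\epsilon}.$$
Since $\lambda_l\le\sqrt S$ and $k\ge3$, the expected number of pairs is at least
$$c\,d^{k-2}\min\{S,\sqrt S\}\ge c\min\{d^{1+2\epsilon},d^{(k-1)/2+\epsilon}\}\ge c\,d^{1+\epsilon}.$$
By Chebyshev's inequality, at least half this many pairs are formed with high probability.

Consider a pair $\omega,\omega'$ with first coordinates $a,a'$ and $j$th coordinates $b,b'$. The expression
$$x_j(b)x_j(b')=X(\omega)\,X(\omega')\,x_1(a)x_1(a')$$
has cost at most 8. The pairing did not use the $j$th coordinates, so the edges $\{b,b'\}$ have independent uniform endpoints. With high probability, the resulting graph can be coupled to contain an Erdős–Rényi graph $G(d,p_0)$ with $p_0=c\,d^{\epsilon-1}$.

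For fixed $\ell\ge2$, this random graph has diameter at most $\ell$ with high probability if $p_0^\ell d^{\ell-1}-2\log d\to\infty$ (Bollobás, 1981). The condition holds for $\ell=\lfloor2/\epsilon\rfloor$. Multiplying along shortest paths expresses every $x_j(b)x_j(b')$ at cost at most $16/\epsilon$.

Do this for $j=2,\ldots,k$. For the first mode, repeat the argument with the second mode as the single cluster $[d]$. The cost is then at most $(2+16/\epsilon)(2/\epsilon)\le L$. We have used $k+2$ batches, and every step takes polynomial time. ∎
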